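\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ps}{\pi^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Probe}{\textsf{Probe}}

\begin{document}
\title{Contextual bandits robust to adversarial corruptions:\\ best of all worlds for every policy class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study contextual bandits in which an adaptive adversary corrupts an unknown amount $C$ of an otherwise stochastic input. The learner competes with an arbitrary policy class $\Pi$, has an optimization oracle for $\Pi$ and access to unlabeled contexts, and assumes no model of the losses. Existing robust algorithms for general classes guarantee logarithmic regret only if the best policy is separated from every other policy. This condition fails even for thresholds on a line.

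We give one oracle-efficient algorithm that needs no such separation. Let $\Delta(x,a)$ be the suboptimality of the best policy that plays arm $a$ in context $x$, and let $\Gamma=\log|\Pi|\cdot\E_x\sum_{a\neq\ps(x)}1/\Delta(x,a)$. The algorithm has pseudo-regret $\widetilde O(\Gamma+\sqrt{C\Gamma}+K)$ under corrupted losses and $\widetilde O(\sqrt{KT\log|\Pi|})$ under arbitrary losses. Each corrupted context adds only a constant. In particular, the fast rates available under margin conditions and a bounded disagreement coefficient are compatible with near-optimal adversarial robustness. To our knowledge this was not known even with unlimited computation. We also show that, for every policy class and sufficiently small gaps, the sum of inverse gaps is necessary, and that oracle-based algorithms must pay linearly for corrupted contexts.
\end{abstract}

\section{Introduction}

A bandit algorithm that trusts its input to be stochastic can have logarithmic regret, but a few false observations can mislead it for a very long time. An algorithm designed for the worst case is safe, but its guarantee is of order $\sqrt T$ even when the input is easy. Lykouris, Mirrokni and Paes Leme \cite{LMP18} proposed to measure the distance between these two situations by the total corruption $C$ added to a stochastic input. They asked for algorithms that degrade gracefully in $C$ without knowing it, and ultimately for the best of \emph{all} worlds: stochastic, corrupted and adversarial. For $K$ arms and pseudo-regret, Zimmert and Seldin \cite{ZS21} achieved this.

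The applications behind that model, however, are contextual. The learner sees a user before choosing an arm, and wants to compete with a large class of \emph{policies} that map users to arms.

\paragraph{Targeted advertising.} Suppose that each user has a score, uniform over $N$ values. One ad is better by $\Delta$ above an unknown threshold, and another ad is better by $\Delta$ below it. This is an easy problem. Yet the second best threshold errs on a single score, so it is only $\Delta/N$ worse than the best. The known robust guarantees for general policy classes scale with the inverse of this policy gap. Once $N\geq\sqrt T$, they promise nothing better than $\sqrt T$, even if no click is fraudulent.

\paragraph{Personalized recommendations.} Here the policies may be decision trees or linear rules over many features. They cannot be enumerated, although the platform can fit one to a data set. Attackers can post false ratings, and they can also create false users, which corrupts the contexts.

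We would therefore like an algorithm that works with any policy class, touches it only through supervised learning, and pays for small gaps only in proportion to how many users they concern. This paper provides one.

\subsection{Our contribution}

\textbf{Our model.} In each round a context and a loss vector are drawn from a fixed distribution, and an adaptive adversary may alter both. We write $C$ for the total corruption and $C_\X\leq C$ for the number of altered contexts. The learner has an optimization oracle for $\Pi$ and, as in \cite{RS16,SLKS16,BHSS23}, can sample unlabeled contexts. Let $\ps$ be the best policy on the stochastic input and let $\Delta(\pi)$ be the suboptimality of $\pi$. The \emph{gap of arm $a$ in context $x$} is
\[
\Delta(x,a)=\min\{\Delta(\pi):\ \pi\in\Pi,\ \pi(x)=a\}.
\]
When there is one context and every arm is a policy, this is the usual gap.

\textbf{Our results.} The main result (Theorem~\ref{thm:main}) is an algorithm, \textsf{Follow the Locally Perturbed Leader}, whose pseudo-regret is, simultaneously for all $\eps\geq0$,
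\[
\widetilde O\Big(\Gamma(\eps)+\sqrt{\Gamma(\eps)\,(C+\eps T)}+K\Big)+O(C_\X),
\quad\text{where}\quad
\Gamma(\eps)\leq\E_x\sum_{a\neq\ps(x)}\frac{\ln(T|\Pi|)}{\max\{\Delta(x,a),\eps\}}.
\]
Throughout, $\widetilde O$ hides powers of $\log(KT)$. The guarantee has three features.
\begin{itemize}
\item \textbf{All worlds at once.} The only inputs are $K$ and $T$. For arbitrary losses, the same algorithm has pseudo-regret $O(\sqrt{KT\log|\Pi|}\log(KT)+C_\X)$ (Theorem~\ref{thm:adv}).
\item \textbf{No policy gap.} Suppose that $\ps$ has margin $\Delta$ in every context and disagreement coefficient $\theta$. Then the bound is $\widetilde O(Z+\sqrt{CZ})+O(C_\X)$ with $Z=K\theta\log|\Pi|/\Delta$. For the thresholds above, $Z=O(\log N/\Delta)$. Weaker margin conditions give the same powers of $T$ as full feedback does (Corollary~\ref{cor:margin}). The results extend to infinite classes of finite dimension.
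\item \textbf{Oracle efficiency.} The running time and the number of oracle calls are polynomial in $K$ and $T$.
\end{itemize}

Section~\ref{sec:lower} shows that the quantities in the bound are the right ones. For \emph{every} policy class on a finite context space and sufficiently small gaps, the term $\E_x\sum_a1/\Delta(x,a)$ is necessary up to logarithmic factors (Theorem~\ref{thm:lower}). The term $C_\X$ is necessary for oracle-based algorithms (Theorem~\ref{thm:lowerctx}). The square-root dependence on $C$ cannot be improved even without contexts \cite{Ito21b}.

The results have limits. They concern pseudo-regret, whereas the bounds of \cite{LMP18} hold with high probability. Without contexts they lose a factor $\log^2(KT)$ to \cite{ZS21}. Theorem~\ref{thm:lower} does not capture the factor $\log|\Pi|$. Finally, the polynomial in the running time has high degree.

\textbf{Our techniques.} We add random losses to a pool of unlabeled contexts and ask the oracle for the best policy, which we call the \emph{leader}. The difficulty is to decide how much noise to add. In the threshold example, the learner must stay undecided for a long time near the threshold, and must commit quickly far from it. The algorithm does not know which contexts are which.

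We let a concave program choose a separate noise scale for every pair $(x,a)$. The program contains a logarithmic barrier, with weight $\lambda(x,a)$, that pushes the scale up. Its optimality conditions bound the probability that one observation at $(x,a)$ overturns the leader. We call this probability the \emph{fragility} of the pair. After each round we add the fragility to the weight, at all contexts and not only the observed one. The regret is then at most about twice the total weight.

The key step is an inequality that holds for every set of pairs: their total fragility is controlled by the entropy of the leader's behavior \emph{on that set}. On pairs with large gaps, all good policies behave alike, so this entropy is large only if the leader is often a bad policy. Applying the inequality at every scale of gaps bounds the total weight in terms of the regret itself. Solving for the regret gives the theorem.

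\subsection{Related work}

Best of both worlds guarantees originate with Bubeck and Slivkins \cite{BS12}. In the corruption model of \cite{LMP18}, Gupta, Koren and Talwar \cite{GKT19} made the dependence on $C$ additive, and Zimmert and Seldin \cite{ZS21} reduced it to a square root. We use the self-bounding argument of \cite{WL18,ZS21}. Corruptions have also been studied in contextual bandits whose losses follow a known linear or regression model \cite{HZZG22,YXGZ23,KRTVC24,KI23}. We assume no such model.

Three works are closest to ours. Dann, Wei and Zimmert \cite{DWZ23} obtain best of all worlds guarantees for general policy classes. Their algorithm enumerates the policies, and their bound depends on $\min_{\pi\neq\ps}\Delta(\pi)$. Foster, Rakhlin, Simchi-Levi and Xu \cite{FRSX21} obtain bounds of the form $K\theta\log|\mathcal G|/\Delta$ for uncorrupted data whose mean losses lie in a known regression class $\mathcal G$. Neither of these works needs unlabeled contexts. Banihashem and Hajiaghayi \cite{BH26} recently obtained regret $O(\sqrt{KT\log|\Pi|}\log(KT))$ with an oracle for adversarial losses, improving the $T^{3/4}$ and $T^{2/3}$ rates of \cite{RS16,SLKS16,BHSS23}; see \cite{BuH26} for full feedback. Theorem~\ref{thm:adv} has the same rate, and we claim no priority for it. Our contribution is Theorem~\ref{thm:main} and the fact that one algorithm satisfies both.

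For stochastic inputs, oracle-efficient algorithms with $\sqrt T$ regret were given in \cite{DHK11,AHK14}, and disagreement-based exploration with a policy oracle was studied in \cite{BAL21}. Our definition of $\Delta(x,a)$ parallels the per-item gaps of combinatorial semi-bandits \cite{KWAS15}.

Several of our tools are borrowed. Perturbed leaders are analyzed in \cite{KV05}, and noise on sampled contexts is used in \cite{RS16,SLKS16}. Noise with tail $y^{-2}$ gives best of both worlds bounds without contexts \cite{HIT23}. Tuning a regularizer by accumulated instability is the idea of AdaHedge \cite{REGK14}, and per-arm barrier weights appear in \cite{WL18,Ito21a}. There the barrier acts on probabilities, while ours acts on noise scales. Our loss estimator is from \cite{KNVM14}, and Lemma~\ref{lem:info} is a relative of the selection bias bound of \cite{RZ16}.

\section{Model}

\textbf{Corrupted contextual bandits.} There are $K\geq2$ arms, $T\geq2$ rounds, a context space $\X$, and a class $\Pi$ of maps $\X\to[K]$. We assume $2\leq|\Pi|\leq e^T$; infinite classes are treated in Section~\ref{sec:ext}. An unknown distribution $\mathcal F$ on $\X\times[0,1]^K$ has context marginal $\D$. Round $t$ proceeds as follows.
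\begin{enumerate}
\item A pair $(x^t_\s,\ell^t_\s)\sim\mathcal F$ is drawn independently of the past.
\item The adversary sees this pair and the entire past, and shows the learner a context $x^t$.
\item The learner picks a distribution $w^t$ over arms.
\item The adversary sees $w^t$ and picks losses $\ell^t\in[0,1]^K$.
\item The learner draws $a^t\sim w^t$, and suffers and observes $\ell^t(a^t)$.
\end{enumerate}
The corruption levels, which the learner does not know, are
\[
C_\X=\E\sum_t\one[x^t\neq x^t_\s],\qquad
C=C_\X+\E\sum_t\one[x^t=x^t_\s]\,\|\ell^t-\ell^t_\s\|_\infty .
\]

\textbf{Computation.} The learner can draw independent samples from $\D$. It accesses $\Pi$ through an \emph{oracle}. Given finitely many pairs $(x_k,c_k)\in\X\times\mathbb R^K$, the oracle returns a policy minimizing $\sum_kc_k(\pi(x_k))$, breaking ties by an arbitrary fixed rule. A returned policy can be evaluated at any context. Real arithmetic and sampling take unit time.

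\textbf{Regret and gaps.} The pseudo-regret is
\[
\Reg=\max_{\pi\in\Pi}\E\sum_t\big(\ell^t(a^t)-\ell^t(\pi(x^t))\big).
\]
Let $\ps$ minimize $\E_{\mathcal F}[\ell(\pi(x))]$ over $\Pi$, and let $\Delta(\pi)=\E_{\mathcal F}[\ell(\pi(x))-\ell(\ps(x))]$. The policy $\ps$ need not be unique, and it need not play the best arm in each context. We set $\Delta(x,a)=\infty$ if no policy plays $a$ at $x$. The complexity of the instance at resolution $\eps$ is
\begin{equation}\label{eq:gamma}
\Gamma(\eps)=\inf_\nu\ \E_{x\sim\D}\sum_{a\neq\ps(x)}\ \max_{\pi:\,\pi(x)=a}\ \frac{\ln(T/\nu(\pi))}{\max\{\Delta(\pi),\eps\}} .
\end{equation}
Here $\nu$ ranges over fully supported distributions on $\Pi$, and an empty maximum is $0$. The uniform $\nu$ gives the bound on $\Gamma(\eps)$ stated in the introduction. Since $\nu$ appears only in the analysis, it may depend on the instance.

\section{The upper bound: Follow the Locally Perturbed Leader}

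We fix the parameters
\[
U=KT,\qquad n=U^5,\qquad M=nU^2,\qquad G=\ln(nU).
\]
Let $g$ have density proportional to $y^{-3}$ on $[1,M]$. Its density is at most $3y^{-3}$, its mean $\bar g$ is at most $2$, and $J:=\E g^2\leq3\ln M$. Our noise variables are independent copies of $g-\bar g$, so they are centered and at least $-1$. We put $A=12JG=O(\log^2(KT))$.

\subsection{Optimized perturbations}\label{sec:pert}

A \emph{pool} is a tuple $z\in\X^n$. Its \emph{coordinates} are the pairs $i=(j,a)\in I=[n]\times[K]$, and we write $\pi_i=\one[\pi(z_j)=a]$. Let $L:\Pi\to\mathbb R$ be a cumulative loss estimate and let $\lambda:\X\times[K]\to[1,\infty)$ be a weight function. Put $\lambda_i=\lambda(z_j,a)$ and $\gamma_i=\lambda_i/(nG)$. For scales $s\in[1/n,U]^I$ and a noise vector $\xi\in\mathbb R^I$, define
\[
V(\pi)=L(\pi)+\sum_is_i\xi_i\pi_i,\qquad
\Psi(s)=\E_\xi\min_\pi V(\pi)-\sum_i\gamma_i\ln\frac U{s_i},\qquad
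\Phi^\lambda_z(L)=\max_s\Psi(s).
\]
The function $\Psi$ is concave. Its first term prefers little noise, and its second term prefers much. The \emph{leader} is the minimizer of $V$ that the oracle returns.

\begin{lemma}\label{lem:basic}
The potential $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\Phi^\lambda_z(L)\leq\min_\pi L(\pi)$. If $\lambda\equiv1$, then $\Phi^\lambda_z(0)\geq-K-1$.
\item[(b)] If $f\geq0$, then $\Phi^{\lambda}_z(L)\leq\Phi^{\lambda+f}_z(L)+\frac1n\sum_{j,a}f(z_j,a)$.
\item[(c)] If $\lambda\leq T$, then replacing one entry of $z$ changes $\Phi^\lambda_z(L)$ by at most $2U/n$.
\end{enumerate}
\end{lemma}

From here on in this subsection, $\lambda\leq T$. For fixed $s$ the leader $\pi$ is a function of $\xi$, and we set
\[
p_i=\E[\pi_i],\qquad m_i=-\E[\xi_i\pi_i].
\]
We say that a loss $u$ at $i$ \emph{overturns} the leader $\pi$ if $\pi_i=1$ and $\pi$ does not minimize $\pi'\mapsto V(\pi')+u\pi'_i$. The heavy tail of the noise lets us bound the probability of this event even when $u$ is much larger than $s_i$.

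\begin{lemma}\label{lem:overturn}
For every $s$ we have $m_i\geq0$. If $\Psi(s)\geq\Phi^\lambda_z(L)-n^{-4}$, then for all $i\in I$ and $u\in[0,U]$,
\[
\P[\text{a loss $u$ at $i$ overturns the leader}]\leq\frac{4u\,m_i^2}{\gamma_i}+4m_i+\frac4U .
\]
\end{lemma}
\begin{proof}[Proof sketch]
A direct computation bounds the probability by about $(u/s_i+2)m_i$. Near the maximum of $\Psi$, either $s_i$ is close to $U$ or $s_im_i\geq\gamma_i/4$. Full proofs for this subsection are in Appendix~\ref{app:pert}.
\end{proof}

An importance-weighted loss has size about $1/p_i$, so the quantity to control is $m_i^2/p_i$, with $0/0=0$. For $I'\subseteq I$, let $\Ent_s(I')$ be the Shannon entropy of $(\pi_i)_{i\in I'}$, where $\pi$ is the leader at scales $s$.

\begin{lemma}\label{lem:info}
For every $s$ and every $I'\subseteq I$, we have $\sum_{i\in I'}m_i^2/p_i\leq2J\cdot\Ent_s(I')$.
\end{lemma}

The procedure \Probe\ (Algorithm~\ref{alg:probe}) optimizes the scales and then measures, for each coordinate, how often it is played and how fragile it is.

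\begin{algorithm}[h]
\caption{$\Probe(z,L,\lambda)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE By stochastic gradient ascent, compute $\hat s$ with $\E[\Phi^\lambda_z(L)-\Psi(\hat s)]\leq n^{-5}$.
\STATE Draw $n$ fresh noise vectors and compute their $n$ leaders at scales $\hat s$.
\STATE For each $i\in I$, let $\hat w_i$ be the fraction of these leaders with $\pi_i=1$.
\STATE For each $i\in I$, let $\hat f_i$ be the fraction of the $n$ leaders overturned by a loss $1/(\hat w_i+1/U)$ at $i$.
\STATE Return $(\hat w_i,\hat f_i)_{i\in I}$.
\end{algorithmic}
\end{algorithm}

Note that $\sum_a\hat w_{(j,a)}=1$ and $0\leq\hat f_i\leq\hat w_i$. The last two lemmas combine into the inequality that drives the analysis.

\begin{lemma}\label{lem:probe}
Fix $z$, $L$, $\lambda$ and $I'\subseteq I$, and let $I'(\eta)=\{i\in I':\lambda_i<1/\eta\}$. Then, over the randomness of \Probe,
\[
\E\Big[\frac1n\sum_{i\in I'}\hat f_i\Big]\leq A\cdot\E\int_0^1\Ent_{\hat s}\big(I'(\eta)\big)\,d\eta+\frac8T .
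\]
\end{lemma}

\subsection{Learning the weights at every context}\label{sec:alg}

In round $t$ the algorithm draws a pool $z^t\sim\D^n$, a uniform position $j^t\in[n]$, and a random seed for \Probe. For any context $x$, let $z^t[x]$ be $z^t$ with entry $j^t$ replaced by $x$. Running $\Probe(z^t[x],L^{t-1},\lambda^t)$ with that seed defines
\begin{equation}\label{eq:def}
w^t(a\mid x)=\hat w_{(j^t,a)},\qquad f^t(x,a)=\hat f_{(j^t,a)} .
\end{equation}
Thus $f^t(x,a)$ is the fragility that the algorithm would have faced had $x$ arrived. The functions in \eqref{eq:def} do not depend on the context that actually arrives.

\begin{algorithm}[h]
\caption{Follow the Locally Perturbed Leader}\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $L^0\equiv0$ and $\lambda^1\equiv1$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x^t$. Draw $z^t$, $j^t$ and a seed, which define the functions in \eqref{eq:def}.
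\STATE Play $a^t\sim w^t=w^t(\cdot\mid x^t)$ and set $u^t=\ell^t(a^t)/(w^t(a^t)+1/U)$.
\STATE Set $L^t(\pi)=L^{t-1}(\pi)+u^t\,\one[\pi(x^t)=a^t]$.
\STATE Set $\lambda^{t+1}=\lambda^t+f^t$, as functions on $\X\times[K]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We have $1\leq\lambda^t\leq t$. The weight function is not tabulated. It is evaluated at a new context by replaying the earlier rounds with that context inserted.

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} can be implemented with $\mathrm{poly}(K,T)$ time, oracle calls and samples from $\D$.
\end{lemma}

Let $W=\E\sum_t\E_{x\sim\D}\sum_af^t(x,a)$ be the expected total weight added.

\begin{lemma}\label{lem:regret}
Against every adversary, $\Reg\leq2W+C_\X+K+O(1)$.
\end{lemma}
\begin{proof}[Proof sketch]
Average the potential over pools. In each round it rises by the learner's loss, less the fragility at $x^t$. Raising the weights then lowers it by at most the average fragility. Full proofs for this subsection are in Appendix~\ref{app:alg}.
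\end{proof}

Bounding every entropy in Lemma~\ref{lem:probe} by $\ln|\Pi|$ already gives the worst-case guarantee.

\begin{theorem}\label{thm:adv}
Against every adversary, Algorithm~\ref{alg:main} has $\Reg=O\big(\sqrt{KT\log|\Pi|}\,\log(KT)+C_\X\big)$.
\end{theorem}

\subsection{Contextual bandits robust to agnostic corruption}\label{sec:main}

We now state the main result.

\begin{theorem}\label{thm:main}
For every class $\Pi$, distribution $\mathcal F$, adversary and $\eps\geq0$, Algorithm~\ref{alg:main} has
\[
\Reg=O\Big(\big(\Gamma(\eps)+1\big)\log^2(KT)+\sqrt{\Gamma(\eps)\,(C+\eps T)}\,\log(KT)+C_\X+K\Big),
\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}[Proof sketch]
Take $\nu$ uniform and $\eps=0$, and give each pair a budget $B\ln(T|\Pi|)/\Delta(x,a)$. The weight added within budgets is $O(B\Gamma)$. Now consider the pairs that are over budget but have weight below $1/\eta$. A policy can differ from $\ps$ on these pairs only if its gap exceeds $\eta B\ln(T|\Pi|)$. Hence the integral in Lemma~\ref{lem:probe} is at most about $\E\Delta(\pi)/B$, where $\pi$ is the leader. Summed over rounds, this is at most about $(\Reg+2C)/B$. Lemma~\ref{lem:regret} gives $\Reg\lesssim B\Gamma+(A/B)(\Reg+C)$, and we optimize $B$. The full proof, which also treats the pairs $(x,\ps(x))$, is in Appendix~\ref{app:main}.
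\end{proof}

If $\ps$ is separated from all other policies by $\Delta_{\min}$, then $\Gamma(0)\leq K\ln(T|\Pi|)/\Delta_{\min}$. Up to logarithms, this is the rate of \cite{DWZ23}, now with an oracle. The next corollary needs no separation. Let $\mathrm{dist}(\pi)=\P_x[\pi(x)\neq\ps(x)]$. The \emph{disagreement coefficient} \cite{Han14} is the least $\theta\geq1$ such that
\[
\P_x\big[\pi(x)\neq\ps(x)\text{ for some $\pi$ with }\mathrm{dist}(\pi)\leq r\big]\leq\theta r\qquad\text{for all }r\geq1/T .
\]
For thresholds on a line, $\theta\leq2$ under every $\D$.

\begin{corollary}\label{cor:margin}
Suppose that $\mathrm{dist}(\pi)\leq\Delta(\pi)^\alpha/\Delta$ for all $\pi\in\Pi$, where $\alpha,\Delta\in(0,1]$. Let
\[
Z=\frac{K\theta\ln|\Pi|}{\Delta},\qquad R=Z^{\frac1{2-\alpha}}\,T^{\frac{1-\alpha}{2-\alpha}} .
\]
Then Algorithm~\ref{alg:main} has $\Reg=\widetilde O(R+\sqrt{CR})+O(C_\X)$.
\end{corollary}

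The hypothesis is the usual low-noise condition. It holds with $\alpha=1$, so that $R=Z$, whenever $\ps(x)$ beats every other arm by $\Delta$ in conditional mean. For general $\alpha$, the exponent of $T$ is the one obtained with full feedback in \cite{KGE16}.

The freedom to choose $\nu$ can make Theorem~\ref{thm:main} much stronger than this corollary. Let $\D$ be uniform on $d\leq T$ contexts, let $\Pi$ contain all $K^d$ maps, and let the margin be $\Delta$. Then $\theta=d$, so $Z$ is of order at least $d^2K/\Delta$. Take instead $\nu(\pi)\propto(dK)^{-k}$, where $k$ is the number of contexts on which $\pi$ differs from $\ps$. The normalizing sum is at most $e$. For $k\geq1$ we get $\ln(T/\nu(\pi))\leq k\ln(edKT)$ and $\Delta(\pi)\geq k\Delta/d$. Hence $\Gamma(0)\leq dK\ln(edKT)/\Delta$, which is the rate of $d$ separate bandit problems.

\section{The lower bound}\label{sec:lower}

We first show that the gaps $\Delta(x,a)$ govern the regret for every class, and not only for specially constructed ones. Let $\X$ be finite with $\D(x)\geq\rho>0$ for all $x$, and put $H=2+\ln(1/\rho)$. Fix any $\Pi$ and any $\ps\in\Pi$. For $\delta:\X\times[K]\to[-\frac12,\frac12]$, let $\mathcal F_\delta$ have contexts from $\D$ and Bernoulli losses with means $\frac12+\delta(x,a)$. Call $\delta$ a \emph{margin function} if $\delta\geq0$ and $\delta(x,\ps(x))=0$ for all $x$. For a given instance, write
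\[
N(\eps)=\E_x\,\big|\{a\neq\ps(x):\Delta(x,a)\leq\eps\}\big| .
\]

\begin{theorem}\label{thm:lower}
Let $\delta\leq\frac18$ be a margin function, let $N$ refer to $\mathcal F_\delta$, and let $0<\eps\leq\rho/(8H)$. There is a margin function $\delta'\geq\delta$ with the following property. Any algorithm with $\Reg\leq\eps T/8$ on all uncorrupted instances with context distribution $\D$ has
\[
\Reg\geq\frac{N(\eps)}{768\,H^2\,\eps}\qquad\text{on the uncorrupted instance }\mathcal F_{\delta'}.
\]
\end{theorem}

The algorithm may know $\Pi$ and $\D$ and may use unlimited computation. Any sublinear worst-case guarantee meets the hypothesis once $T$ is large.

To compare with Theorem~\ref{thm:main}, suppose that the finite gaps of the arms $a\neq\ps(x)$ lie in $[\Delta_1,\Delta_2]$, where $0<\Delta_1\leq\Delta_2\leq\rho/(8H)$. Then
\[
\E_x\sum_{a\neq\ps(x)}\frac1{\Delta(x,a)}=\int_0^\infty\frac{N(y)}{y^2}\,dy\leq\Big(1+\ln\frac{\Delta_2}{\Delta_1}\Big)\max_{\Delta_1\leq\eps\leq\Delta_2}\frac{N(\eps)}\eps .
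\]
Increasing the margins can only decrease $\Gamma$. So, over the instances with margins at least $\delta$, the leading term of Theorem~\ref{thm:main} is optimal up to $\log|\Pi|$ and the other logarithmic factors.

Theorem~\ref{thm:main} charges a square root for corrupted losses but a linear term for corrupted contexts. With an oracle this asymmetry is unavoidable. The argument is a simple one, in the spirit of Hazan and Koren \cite{HK16}.

\begin{theorem}\label{thm:lowerctx}
Let $\X=[0,1]$ and $K=2$, and let $c\leq T$ be a positive integer. Consider any algorithm that accesses $\Pi$ only through finitely many oracle calls and policy evaluations. There are a class with $|\Pi|\leq2c$, an oracle for it, and an instance with $\Gamma(0)=0$ and $C=C_\X\leq c$, on which $\Reg\geq c/2$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Extensions}\label{sec:ext}

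\textbf{Infinite classes.} Let $\Pi$ have Natarajan dimension $d$, where $1\leq d\leq T$; for $K=2$ this is the VC dimension. Assume that an optimal policy exists and that the usual measurability conditions hold. On a pool, $\Pi$ has at most $(nK^2)^d$ behaviors \cite{Nat89}. The algorithm is unchanged. Theorem~\ref{thm:adv} and Corollary~\ref{cor:margin} hold with $d\ln(nK^2)$ in place of $\ln|\Pi|$. Theorem~\ref{thm:main} holds with
\[
\Gamma(\eps)=\E_x\sum_{a\neq\ps(x)}\frac{\ln T+d\ln(nK^2)}{\max\{\Delta(x,a),\eps\}},
\]
where $\Delta(x,a)$ is now an infimum. Indeed, finiteness is used in only two places. In the entropy bounds, take $\nu$ uniform over the behaviors on the current pool. In \eqref{eq:unif}, symmetrization gives the bound $2\sqrt{2d\ln(nK^2)/n}=O(1/T)$.

For example, homogeneous halfspaces under the uniform distribution on the sphere in $\mathbb R^d$ have $\theta=O(\sqrt d)$ \cite{Han14}. With margin $\Delta$ we obtain $Z=\widetilde O(d^{3/2}/\Delta)$, although the policy gap is zero and the losses need not be linear.

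\textbf{Definition of corruption.} Corrupted losses enter the proof only through \eqref{eq:corr}, which involves differences between arms. We may therefore replace $\|\ell^t-\ell^t_\s\|_\infty$ in the definition of $C$ by $\min_{c\in\mathbb R}\|\ell^t-\ell^t_\s-c\one\|_\infty$. Adversarial shifts that affect all arms equally are then free.

\textbf{Uncorrupted objective.} Suppose that only losses are corrupted and that performance is measured on $\ell^t_\s$. The two objectives differ by at most $2C$, so the pseudo-regret is $O((\Gamma(\eps)+1)\log^2(KT)+\eps T+C+K)$. Linear dependence on $C$ is necessary for this objective \cite{LMP18}.

\textbf{Open questions.} We do not know whether Theorem~\ref{thm:main} holds with high probability, or without unlabeled samples, or with a constant number of oracle calls per round.

\begin{thebibliography}{KRTVC24}
\small
\bibitem[AHK+14]{AHK14} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
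\bibitem[BAL21]{BAL21} A. Bietti, A. Agarwal, J. Langford. A contextual bandit bake-off. JMLR, 2021.
\bibitem[BH26]{BH26} K. Banihashem, M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
\bibitem[BHSS23]{BHSS23} K. Banihashem, M. Hajiaghayi, S. Shin, M. Springer. An improved relaxation for oracle-efficient adversarial contextual bandits. NeurIPS, 2023.
\bibitem[BS12]{BS12} S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
\bibitem[BuH26]{BuH26} G. Buzaglo, E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
\bibitem[Chv79]{Chv79} V. Chv\'atal. A greedy heuristic for the set-covering problem. Mathematics of Operations Research, 1979.
\bibitem[DHK+11]{DHK11} M. Dud\'ik, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
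\bibitem[DWZ23]{DWZ23} C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
\bibitem[FRSX21]{FRSX21} D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.
\bibitem[GKT19]{GKT19} A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
\bibitem[GMS19]{GMS19} A. Garivier, P. M\'enard, G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. Mathematics of Operations Research, 2019.
\bibitem[Han14]{Han14} S. Hanneke. Theory of disagreement-based active learning. Foundations and Trends in Machine Learning, 2014.
\bibitem[HIT23]{HIT23} J. Honda, S. Ito, T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. ALT, 2023.
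\bibitem[HK16]{HK16} E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
\bibitem[HZZG22]{HZZG22} J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
\bibitem[Ito21a]{Ito21a} S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT, 2021.
\bibitem[Ito21b]{Ito21b} S. Ito. On optimal robustness to adversarial corruption in online decision problems. NeurIPS, 2021.
\bibitem[KGE16]{KGE16} W. Koolen, P. Gr\"unwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NeurIPS, 2016.
\bibitem[KI23]{KI23} M. Kato, S. Ito. Best-of-both-worlds linear contextual bandits. arXiv:2312.16489, 2023.
\bibitem[KNVM14]{KNVM14} T. Koc\'ak, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.
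\bibitem[KRT+24]{KRTVC24} Y. Kuroki, A. Rumi, T. Tsuchiya, F. Vitale, N. Cesa-Bianchi. Best-of-both-worlds algorithms for linear contextual bandits. AISTATS, 2024.
\bibitem[KV05]{KV05} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
\bibitem[KWAS15]{KWAS15} B. Kveton, Z. Wen, A. Ashkan, C. Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
\bibitem[LMP18]{LMP18} T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
\bibitem[Nat89]{Nat89} B. Natarajan. On learning sets and functions. Machine Learning, 1989.
\bibitem[REGK14]{REGK14} S. de Rooij, T. van Erven, P. Gr\"unwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
\bibitem[RS16]{RS16} A. Rakhlin, K. Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. ICML, 2016.
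\bibitem[RZ16]{RZ16} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem[SLKS16]{SLKS16} V. Syrgkanis, H. Luo, A. Krishnamurthy, R. Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. NeurIPS, 2016.
\bibitem[WL18]{WL18} C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
\bibitem[YXGZ23]{YXGZ23} C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. ICML, 2023.
\bibitem[ZS21]{ZS21} J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.
\end{thebibliography}

\appendix

\section{Supplementary material on Section~\ref{sec:pert}}\label{app:pert}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We use throughout that $0\leq\ln(U/s_i)\leq G$ and that a policy has exactly one active coordinate for each entry of the pool.

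(a) The noise is centered, so $\E\min V\leq\min L$. For the lower bound, take $s_i=1/n$ for all $i$. Then the noise of every policy is at least $-1$, and the barrier equals $\frac1n\sum_i\lambda_i=K$.

(b) For every $s$, adding $f$ to the weights lowers $\Psi(s)$ by at most $\sum_{j,a}\frac{f(z_j,a)}{nG}\cdot G$.

(c) Let $\Phi^{-j}$ be the value of the program after deleting the noise and barrier terms of entry $j$. It does not depend on $z_j$. Jensen's inequality over the noise of entry $j$ gives $\Phi^\lambda_z(L)\leq\Phi^{-j}$. Choosing $s_{(j,a)}=1/n$ for all $a$ gives $\Phi^\lambda_z(L)\geq\Phi^{-j}-(1+KT)/n$. So for every value of $z_j$, the potential lies in the same interval of length at most $2U/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overturn}]
\textbf{Step 1: a property of the noise.} Let $\psi(y)=\E[(\bar g-g)\one[g<y]]$, which vanishes outside $(1,M)$. For $y\in(1,M]$, integration gives $\E[g\mid g<y]=2-\frac2{y+1}$. Therefore
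\[
\psi(y)=\P[g<y]\Big(\frac2{y+1}-\frac2{M+1}\Big)\geq0 .
\]
It follows that $\P[g<y]/(y+1)\leq\psi(y)/2+1/M$ for all $y\geq1$. We claim that, for all $v\geq0$ and $y\in[-\infty,\infty]$,
\begin{equation}\label{eq:noise}
\P[y-v<g<y]\leq(v+2)\big(\psi(y)+2/M\big).
\end{equation}
The left side is zero unless $1<y<\infty$. In that range it suffices to bound it by $(2v+3)\P[g<y]/(y+1)$. This is immediate if $y\leq2v$. If $y>2v$, the event implies $g>y/2$. Conditioned on $g<y$, the variable $g$ is stochastically smaller than an untruncated variable with tail $r^{-2}$ for $r\geq1$. Hence $\P[g>y/2\mid g<y]\leq\min\{1,4/y^2\}\leq3/(y+1)$. This proves \eqref{eq:noise}.

\textbf{Step 2: one coordinate.} Fix $i$, and define
\[
Y=\min_{\pi:\pi_i=0}V(\pi)-\min_{\pi:\pi_i=1}\big(V(\pi)-s_i\xi_i\big),
\]
where an empty minimum is $+\infty$. Then $Y$ depends on neither $\xi_i$ nor $s_i$. Write $\xi_i=g-\bar g$ and $y=\bar g+Y/s_i$. Almost surely, the leader has $\pi_i=1$ exactly when $g<y$, and a loss $u$ at $i$ overturns it exactly when $y-u/s_i<g<y$. Thus $m_i=\E\psi(y)\geq0$. By \eqref{eq:noise} and $u/s_i\leq nU$,
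\begin{equation}\label{eq:ov}
\P[\text{overturned}]\leq(u/s_i+2)\,m_i+4/U .
\end{equation}

\textbf{Step 3: approximate optimality.} Keep the other scales fixed, and regard $m_i=m(s_i)=\E\psi(\bar g+Y/s_i)$ as a function of $s_i$. Differentiating under the expectation gives $\partial\Psi/\partial s_i=\gamma_i/s_i-m(s_i)$.

Let $\varphi$ be the density of $g$. The function $\psi$ is Lipschitz, with $\psi'(y)=(\bar g-y)\varphi(y)$ almost everywhere. So the derivative of $\psi(\bar g+Y/s_i)$ with respect to $\ln s_i$ is $(y-\bar g)^2\varphi(y)$. This is at most $3$, because $|y-\bar g|\leq y$ for $y\geq1$. Therefore $m(s_ie^\tau)\leq m(s_i)+3\tau$ for $\tau\geq0$.

Suppose that $s_i\leq U/2$ and $s_im_i<\gamma_i/4$. For $0\leq\tau\leq\gamma_i/(12U)$ we have $e^\tau\leq2$, so the scale $s_ie^\tau$ is feasible. Along this path,
\[
\frac{d\Psi}{d\tau}=\gamma_i-s_ie^\tau m(s_ie^\tau)\geq\gamma_i-\frac{\gamma_i}2-3U\tau\geq\frac{\gamma_i}4 .
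\]
So $\Psi$ can be increased by $\gamma_i^2/(48U)\geq1/(48Un^2G^2)$. This exceeds $n^{-4}$, since $G=6\ln U$ and $U^9>1728\ln^2U$ for $U\geq4$. That contradicts the hypothesis.

Hence $s_i>U/2$ or $1/s_i\leq4m_i/\gamma_i$. In both cases $u/s_i\leq2+4um_i/\gamma_i$. Substituting in \eqref{eq:ov} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Since $g\geq0$, for every $r\geq0$ we have
\[
\E e^{-r\xi_i}\leq e^{r\bar g}\big(1-r\bar g+r^2J/2\big)\leq e^{r^2J/2}.
\]
Let $P=(\pi_i)_{i\in I'}$. For a value $\sigma$ of $P$ with probability $\mu(\sigma)>0$, define $v_i(\sigma)=\max\{0,-\E[\xi_i\mid P=\sigma]\}$ for $i\in I'$. Jensen's inequality on the event $P=\sigma$, followed by independence of the noise coordinates, gives
\[
\mu(\sigma)\,e^{\|v(\sigma)\|^2/J}\leq\E\exp\Big(-\frac1J\sum_{i\in I'}v_i(\sigma)\xi_i\Big)\leq e^{\|v(\sigma)\|^2/(2J)} .
\]
Thus $\|v(\sigma)\|^2\leq2J\ln(1/\mu(\sigma))$. For $i\in I'$, the bit $\pi_i$ is a function of $P$. By Cauchy--Schwarz,
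\[
0\leq m_i\leq\E[\pi_iv_i(P)]\leq\sqrt{p_i\,\E[v_i(P)^2]}.
\]
Summing gives $\sum_{i\in I'}m_i^2/p_i\leq\E\|v(P)\|^2\leq2J\,\Ent_s(I')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
By Markov's inequality, $\hat s$ fails the hypothesis of Lemma~\ref{lem:overturn} with probability at most $1/n$. Since $\frac1n\sum_i\hat f_i\leq1$, this event contributes at most $1/T$.

Condition on any other value of $\hat s$, and let $u_i=\min\{U,1/p_i\}$. By Hoeffding's inequality, $\hat w_i+1/U\geq p_i$ except with probability $e^{-2n/U^2}\leq1/U$. When this holds, $1/(\hat w_i+1/U)\leq u_i$, so $\hat f_i$ is at most the fraction of leaders overturned by the fixed loss $u_i$. Lemma~\ref{lem:overturn} and the inequality $4m_i\leq2\gamma_ip_i+2m_i^2/(\gamma_ip_i)$ give
\[
\E[\hat f_i\mid\hat s]\leq\frac{6m_i^2}{\gamma_ip_i}+2\gamma_ip_i+\frac5U .
\]
We have $\sum_ip_i=n$, $\gamma_i\leq1/T$ and $|I|=nK$. Therefore
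\[
\E\Big[\frac1n\sum_{i\in I'}\hat f_i\ \Big|\ \hat s\Big]\leq6G\sum_{i\in I'}\frac{m_i^2}{\lambda_ip_i}+\frac7T
=6G\int_0^1\sum_{i\in I'(\eta)}\frac{m_i^2}{p_i}\,d\eta+\frac7T,
\]
where the equality uses $\lambda_i\geq1$. Now apply Lemma~\ref{lem:info} to each set $I'(\eta)$.
\end{proof}

\section{Supplementary material on Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
The estimate $L^t$ is stored as $t$ weighted examples. Computing a leader, or testing whether it is overturned, takes one oracle call.

For fresh noise $\xi$ with leader $\pi$, the vector $(\xi_i\pi_i+\gamma_i/s_i)_{i\in I}$ is an unbiased supergradient of $\Psi$. Its norm is at most $(M+T)\sqrt{nK}$, and the box of scales has diameter at most $U\sqrt{nK}$. After $k$ steps of projected stochastic gradient ascent, the averaged iterate has expected suboptimality at most the product of these two numbers divided by $\sqrt k$. So one run of \Probe\ takes $\mathrm{poly}(U)$ time, given the weights of its pool.

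For each past round $\tau$ we store $z^\tau$, $j^\tau$, the seed, and the values of $\lambda^\tau$ on $z^\tau$. Given $\lambda^\tau(x,\cdot)$, one run of \Probe\ on $z^\tau[x]$ yields $\lambda^{\tau+1}(x,\cdot)$. Thus $\lambda^t(x,\cdot)$ takes $t-1$ runs and no further recursion. Round $t$ needs these values at $n+1$ contexts, and then one more run.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\bar\Phi_t(L)=\E_{z\sim\D^n}\Phi^{\lambda^t}_z(L)$. Fix a round $t$, and condition on everything that precedes the draw of $z^t$. This fixes $x^t$, $\lambda^t$ and $L=L^{t-1}$. Write $z=z^t[x^t]$, $\Phi_z=\Phi_z^{\lambda^t}$ and $e_a(\pi)=\one[\pi(x^t)=a]$. For the run of \Probe\ on $z$, and for $u\in[0,U]$, define
\[
q_a(u)=\E_\xi\big[\min(V+ue_a)-\min V\big]
\]
at scales $\hat s$. Let $\hat q_a(u)$ be the corresponding average over the $n$ sampled noise vectors.

\textbf{Step 1: sampling errors.} Using $\hat s$ as a feasible point for the program at $L+ue_a$ gives
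\[
\Phi_z(L+ue_a)-\Phi_z(L)\geq q_a(u)-\big(\Phi_z(L)-\Psi(\hat s)\big).
\]
The last term is nonnegative and has mean at most $n^{-5}$.

Fix $a$ and $u$. By Lemma~\ref{lem:basic}(c) and McDiarmid's inequality, $\Phi_z(L+ue_a)-\bar\Phi_t(L+ue_a)$ is within $2U/n$ of a centered sub-Gaussian variable with variance proxy $U^2/n$. By Hoeffding's lemma, $\hat q_a(u)-q_a(u)$ is also centered and sub-Gaussian with this proxy.

All four functions are $1$-Lipschitz in $u$. A grid of spacing $1/T$ has at most $2U^2$ pairs $(a,u)$. So the expected supremum over $a$ and $u$ of either absolute error is $O(1/T+U\sqrt{\ln U/n})=O(1/T)$. Consequently, there is a random variable $\zeta^t\geq0$ with $\E\zeta^t=O(1/T)$ such that
\begin{equation}\label{eq:gain}
\bar\Phi_t(L+ue_a)-\bar\Phi_t(L)\geq\hat q_a(u)-\zeta^t\qquad\text{for all }a\in[K],\ u\in[0,U].
\end{equation}

\textbf{Step 2: one round.} Let $0\leq u\leq1/(w^t(a)+1/U)$. A sampled leader that plays $a$ at $x^t$ and is not counted in $f^t(x^t,a)$ remains a minimizer after $ue_a$ is added. Its term in the average $\hat q_a(u)$ is therefore $u$. All other terms are nonnegative. Hence $\hat q_a(u)\geq u\,(w^t(a)-f^t(x^t,a))$.

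The vector $\ell^t$ is fixed before $a^t$ is drawn. Averaging over $a^t$ gives
\begin{align*}
\E_{a^t}\,\hat q_{a^t}(u^t)&\geq\sum_a\ell^t(a)\,\frac{w^t(a)}{w^t(a)+1/U}\,\big(w^t(a)-f^t(x^t,a)\big)\\
&\geq\sum_aw^t(a)\ell^t(a)-\sum_af^t(x^t,a)-\frac KU .
\end{align*}
Let $W_t=\E\,\E_{x\sim\D}\sum_af^t(x,a)$. The function $f^t$ is independent of $x^t_\s$, and $0\leq\sum_af^t(x,a)\leq1$ for every $x$. So $\E\sum_af^t(x^t,a)\leq W_t+\P[x^t\neq x^t_\s]$. By Lemma~\ref{lem:basic}(b), $\E\bar\Phi_t(L^t)\leq\E\bar\Phi_{t+1}(L^t)+W_t$. Together with \eqref{eq:gain}, these give
\[
\E\,\ell^t(a^t)\leq\E\big[\bar\Phi_{t+1}(L^t)-\bar\Phi_t(L^{t-1})\big]+2W_t+\P[x^t\neq x^t_\s]+O(1/T).
\]

\textbf{Step 3: summing.} By Lemma~\ref{lem:basic}(a), the potential terms telescope to at most $\E L^T(\pi)+K+1$ for each fixed $\pi$. The loss estimates are biased downwards, so $\E L^T(\pi)\leq\E\sum_t\ell^t(\pi(x^t))$. The lemma follows.
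\end{proof}

Both upper bounds use the following way of splitting $W$.

\textbf{The reference run.} Given the first $t-1$ rounds, the \emph{reference run} of round $t$ is $\Probe(z,L^{t-1},\lambda^t)$ on a fresh pool $z\sim\D^n$. If $x\sim\D$ is independent of everything else, then $z^t[x]$ has law $\D^n$, is independent of $j^t$, and has $x$ as its entry $j^t$. Hence, for every bounded function $F$ determined by the first $t-1$ rounds,
\begin{equation}\label{eq:exch}
\E\sum_aF(x,a)f^t(x,a)=\E\,\frac1n\sum_{j,a}F(z_j,a)\,\hat f_{(j,a)},
\end{equation}
where the right side refers to the reference run. The same identity holds for $w^t$ and $\hat w$.

\textbf{Budgets.} Let $\beta:\X\times[K]\to[0,\infty)$ be a fixed function. For every pair $(x,a)$,
\[
\sum_tf^t(x,a)\,\one[\lambda^t(x,a)<\beta(x,a)]\leq\beta(x,a).
\]
Indeed, if $\tau$ is the last round counted, the sum equals $\lambda^{\tau+1}(x,a)-1\leq\lambda^\tau(x,a)$. For the other rounds we use \eqref{eq:exch} and Lemma~\ref{lem:probe}. In the reference run of round $t$, let
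\[
I_t(\eta)=\{(j,a):\ \beta(z_j,a)\leq\lambda^t(z_j,a)<1/\eta\}.
\]
We obtain
\begin{equation}\label{eq:split}
W\leq\E_x\sum_a\beta(x,a)+A\sum_t\E\int_0^1\Ent_{\hat s}\big(I_t(\eta)\big)\,d\eta+8 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
We may assume $K\leq T$, since $\Reg\leq T$. Take $\beta\equiv B$ in \eqref{eq:split}. The set $I_t(\eta)$ is empty for $\eta\geq1/B$, and every entropy is at most $\ln|\Pi|$. Thus $W\leq KB+AT\ln|\Pi|/B+8$. Choose $B=\sqrt{AT\ln|\Pi|/K}$ and apply Lemma~\ref{lem:regret}.
\end{proof}

\section{Supplementary material on Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\Reg>0$. We may also assume $\eps>0$, because $\Gamma(\eps)\leq\Gamma(0)$ and the case $\eps=0$ follows in the limit. Fix $\nu$, and let $\Gamma_\nu$ be the corresponding value of the expression in \eqref{eq:gamma}. Write $b(\pi)=\ln(T/\nu(\pi))$ and $\Delta_\eps(\pi)=\max\{\Delta(\pi),\eps\}$. Let $\pi^t$ be one of the leaders sampled in the reference run of round $t$.

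\textbf{Step 1: choose the budgets.} For a number $B\geq4A$, let
\[
\beta(x,a)=B\cdot\max\Big\{\frac{b(\pi)}{\Delta_\eps(\pi)}:\ \pi\in\Pi,\ \text{exactly one of $\pi(x)$ and $\ps(x)$ equals $a$}\Big\}.
\]
For $a\neq\ps(x)$, the maximum is the one in \eqref{eq:gamma}. For the remaining arm, $\beta(x,\ps(x))=\max_{a\neq\ps(x)}\beta(x,a)$. Hence $\E_x\sum_a\beta(x,a)\leq2B\Gamma_\nu$.

\textbf{Step 2: bound the entropy at every scale.} Fix the past, the pool and scales of the reference run, and $\eta\in(0,1)$. Call $(\pi_i)_{i\in I_t(\eta)}$ the \emph{pattern} of $\pi$. Suppose that the patterns of $\pi$ and $\ps$ differ at a coordinate $(j,a)$. Then
\[
\frac{B\,b(\pi)}{\Delta_\eps(\pi)}\leq\beta(z_j,a)\leq\lambda^t(z_j,a)<\frac1\eta .
\]
Let $Q$ be the law of the pattern of a policy that equals $\ps$ with probability $1-1/T$ and is drawn from $\nu$ otherwise. The value of $-\ln Q$ is at most $2/T$ on the pattern of $\ps$, and at most $b(\pi)$ on the pattern of any $\pi$. Since entropy is at most cross-entropy,
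\[
\Ent_{\hat s}\big(I_t(\eta)\big)\leq\frac2T+\E_\xi\bigg[b(\pi^t)\,\one\Big[\eta<\frac{\Delta_\eps(\pi^t)}{B\,b(\pi^t)}\Big]\bigg].
\]
The integral of the right side over $\eta\in(0,1)$ is at most $2/T+\E_\xi\Delta_\eps(\pi^t)/B$. Now \eqref{eq:split} gives
\begin{equation}\label{eq:W}
W\leq2B\Gamma_\nu+\frac AB\Big(\sum_t\E\Delta(\pi^t)+\eps T\Big)+2A+8 .
\end{equation}

\textbf{Step 3: relate the leaders to the regret.} Let $\delta(x,a)=\E_{\mathcal F}[\ell(a)-\ell(\ps(x))\mid x]\in[-1,1]$, so that $\Delta(\pi)=\E_x\delta(x,\pi(x))$. Define
\[
R_\s=\E\sum_t\sum_aw^t(a\mid x^t_\s)\big(\ell^t_\s(a)-\ell^t_\s(\ps(x^t_\s))\big).
\]
Compare the term of round $t$ with $\sum_aw^t(a\mid x^t)(\ell^t(a)-\ell^t(\ps(x^t)))$. They differ by at most $2$ if the context is corrupted, and by at most $2\|\ell^t-\ell^t_\s\|_\infty$ otherwise. Hence
\begin{equation}\label{eq:corr}
R_\s\leq\Reg+2C .
\end{equation}
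The function $w^t(\cdot\mid\cdot)$ is independent of $(x^t_\s,\ell^t_\s)$. Applying \eqref{eq:exch} to $w^t$ with $F=\delta$ gives
\[
R_\s=\sum_t\E\,\frac1n\sum_j\delta\big(z_j,\pi^t(z_j)\big),
\]
where $z$ is the pool of the reference run of round $t$. By Hoeffding's maximal inequality and $\ln|\Pi|\leq T$,
\begin{equation}\label{eq:unif}
\E\max_\pi\Big(\Delta(\pi)-\frac1n\sum_j\delta(z_j,\pi(z_j))\Big)\leq\sqrt{\frac{2\ln|\Pi|}n}\leq\frac1T .
\end{equation}
Therefore $\sum_t\E\Delta(\pi^t)\leq\Reg+2C+1$.

\textbf{Step 4: solve for the regret.} Lemma~\ref{lem:regret}, inequality \eqref{eq:W} and Step 3 give
\[
\Reg\leq4B\Gamma_\nu+\frac{2A}B\,(\Reg+2C+\eps T)+C_\X+K+O(A).
\]
Since $2A/B\leq\frac12$, it follows that
\[
\Reg\leq8B\Gamma_\nu+\frac{8A}B\,(C+\eps T)+2C_\X+2K+O(A).
\]
The algorithm depends on neither $\nu$ nor $B$. Take the infimum over $\nu$, and then set $B=4A+\sqrt{A(C+\eps T)/\Gamma(\eps)}$. If $\Gamma(\eps)=0$, let $B\to\infty$ instead. Since $A=O(\log^2(KT))$, the theorem follows.
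\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
If $Z>T$, then $R\geq T$ and there is nothing to prove. Otherwise let $\eps=(Z/T)^{1/(2-\alpha)}$, which lies in $[1/T,1]$.

Let $y\in[\eps,1]$. If $a\neq\ps(x)$ and $\Delta(x,a)\leq y$, then some policy with $\mathrm{dist}(\pi)\leq y^\alpha/\Delta$ disagrees with $\ps$ at $x$. With $N$ as in Section~\ref{sec:lower}, this gives $N(y)\leq K\theta y^\alpha/\Delta$. Also $N(y)=N(1)$ for $y\geq1$. Thus
\[
\E_x\sum_{a\neq\ps(x)}\frac1{\max\{\Delta(x,a),\eps\}}=\int_\eps^\infty\frac{N(y)}{y^2}\,dy\leq\frac{K\theta}\Delta\,\eps^{\alpha-1}(1+\ln T).
\]
So $\Gamma(\eps)=\widetilde O(Z\eps^{\alpha-1})$. Finally, $Z\eps^{\alpha-1}=\eps T=R$ and $K=O(R)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Supplementary material on Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We combine the dual-fitting analysis of greedy set cover \cite{Chv79} with a standard change of measure \cite{GMS19}.

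\textbf{Step 1: cover the pairs of small gap.} Give the pair $(x,a)$ mass $\D(x)$. For each policy with $\Delta(\pi)\leq\eps$, let $S_\pi=\{(x,\pi(x)):\pi(x)\neq\ps(x)\}$. The union of these sets has mass $N(\eps)$. Cover it greedily: at step $k$, choose $\pi_k$ so that the uncovered part $P_k$ of $S_{\pi_k}$ has the largest mass, and call this mass $u_k$. The sets $P_k$ are disjoint, $u_k\geq\rho$, and $\sum_ku_k=N(\eps)$. Define $\delta'=\delta+\eps/u_k$ on $P_k$, and $\delta'=\delta$ elsewhere. Then $\delta'$ is a margin function and $\delta'\leq\frac14$.

Fix $\pi$ with $\Delta(\pi)\leq\eps$, and let $v_k$ be the mass of the part of $S_\pi$ that is uncovered before step $k$. The greedy choice gives $v_k\leq u_k$, and every nonzero $v_k$ lies in $[\rho,1]$. So the gap of $\pi$ under $\delta'$ is at most
\[
\eps+\eps\sum_{k:\,v_k>0}\frac{v_k-v_{k+1}}{v_k}\leq\eps+\eps\big(1+\ln(1/\rho)\big)=H\eps .
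\]

\textbf{Step 2: build the alternatives.} Let $\delta_k$ be $\delta'$ lowered by $\kappa_k=2H\eps/u_k\leq\frac14$ on $P_k$. Write $\E_0$ for expectation under $\mathcal F_{\delta'}$ and $\E_k$ for expectation under $\mathcal F_{\delta_k}$. Let $n_k$ be the number of rounds with $(x^t,a^t)\in P_k$, and let
\[
X_k=\frac1{u_kT}\sum_t\P\big[(x^t,a^t)\in P_k\ \big|\ \text{contexts, arms and observed losses before round }t\big].
\]
This is the same function of the observed history in all these instances. It lies in $[0,1]$, and its mean is the mean of $n_k/(u_kT)$.

Under $\mathcal F_{\delta'}$,
\begin{equation}\label{eq:base}
\Reg\geq\sum_k\frac\eps{u_k}\,\E_0n_k=\eps T\sum_k\E_0X_k ,
\end{equation}
so the hypothesis gives $\E_0X_k\leq\frac18$.

Under $\mathcal F_{\delta_k}$, the policy $\pi_k$ beats $\ps$ by at least $2H\eps-H\eps=H\eps$ per round. The learner can gain on $\ps$ only in $P_k$, and by at most $\kappa_k$ per play. Its regret is therefore at least $H\eps T(1-2\E_kX_k)$. The hypothesis then gives $\E_kX_k\geq\frac14$.

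\textbf{Step 3: change the measure.} The two laws of the observed history have total variation distance at least $\frac18$. By Pinsker's inequality, their KL divergence is at least $\frac1{32}$. All Bernoulli means lie in $[\frac14,\frac34]$, so by the chain rule the divergence is at most $6\kappa_k^2\,\E_0n_k$. Hence $\E_0n_k\geq u_k^2/(768H^2\eps^2)$. Substituting in \eqref{eq:base} and using $\sum_ku_k=N(\eps)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerctx}]
Let the stochastic input always have context $0$ and zero losses. Draw independent uniform points $y_1,\dots,y_c\in(0,1]$ and independent uniform arms $b_1,\dots,b_c$. For $k\leq c$ and $a\in\{1,2\}$, let $\pi_{k,a}$ play $b_i$ at $y_i$ for $i<k$, play $a$ at $y_k$, and play arm $1$ elsewhere. These policies form $\Pi$. They all agree at $0$, so $\Gamma(0)=0$. The oracle returns the minimizer with the lexicographically smallest $(k,a)$.

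In each round $t\leq c$, the adversary shows $y_t$ and sets $\ell^t(a)=\one[a\neq b_t]$. Later rounds are not corrupted. The policy $\pi_{c,b_c}$ has zero total loss.

Outside $\{y_{t+1},\dots,y_c\}$, every $\pi_{k,a}$ with $k>t$ agrees with $\pi_{t,b_t}$. So an oracle query that avoids these points is answered by the first minimizer among the policies with $k\leq t$. Those policies are determined by $y_1,\dots,y_t$ and $b_1,\dots,b_{t-1}$. By induction over the learner's finitely many queries, almost surely no query involves a point that has not yet been shown, and everything the learner sees before playing $a^t$ is independent of $b_t$ and of the later points.

Each of the first $c$ rounds therefore costs $\frac12$ in expectation. Hence $\Reg\geq c/2$ for some realization of the points and arms.
\end{proof}

\end{document}
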